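\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\keep}{\operatorname{keep}}
\newcommand{\val}{\operatorname{val}}
\def\sA{{\mathsf A}}
\def\sM{{\mathsf M}}
\def\sX{{\mathsf X}}
\def\sY{{\mathsf Y}}

\title{Horizon-Free Bayesian Learning for Dynamic Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dynamic inference, each estimate influences the data that arrive after it. When the model is drawn from a prior, Xu and Guan showed that dynamic programming over beliefs yields an optimal learning rule. With $d$ candidate models and $n$ rounds, the standard discretization of this program uses $(n/\eps)^{\Theta(d)}$ beliefs to guarantee an excess loss of $\eps$ per round. We remove the horizon from the base of this exponential. After one random perturbation of the prior, an $\eps$-optimal rule is given by ratios of polynomials in the log-belief, of degree $O(d\eps^{-2}\log^2(1/\eps))$ whatever the horizon. It can be computed in time $(1/\eps)^{O(d)}N^{O(1)}$, where $N$ is the input length. The models need not be separated, and the observation transitions may also be unknown. Under the exponential time hypothesis, the exponent $O(d)$ is optimal. The same running time holds for approximating the value of multi-environment Markov decision processes with parity objectives, for which the previous bound was exponential space.
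\end{abstract}

\section{Introduction}
\subsection{Learning for dynamic inference}
A forecaster whose predictions are acted upon changes the situations it will have to predict next. Xu \cite{Xu} formalized this as \emph{dynamic inference}. Xu and Guan \cite{XG} studied its learning version, in which the quantities of interest are generated by a model with a random parameter $W$. Their main results \cite[Theorems 3 and 6]{XG} identify the optimal offline and online strategies. Each solves a Markov decision process (MDP) whose state is the current observation together with the posterior law, or belief, of $W$.

This state space is infinite even when $W$ takes only $d$ values, and efficient approximation is left open in \cite{XG}. The usual remedy is to round the belief to a grid \cite{Lovejoy}. The standard analysis charges one rounding error per round (see, e.g., \cite{ACLS}), so an error of $\eps$ in the average loss over $n$ rounds calls for $(n/\eps)^{\Theta(d)}$ grid points. A strategy that remembers only a grid point cannot escape a dependence on $n$. Already for $d=2$, telling apart two coins with biases of order $\pm n^{-1/2}$ from $n$ tosses takes polynomially many memory states \cite{BGZ}.

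\subsection{Computing the learning rule}
We keep the log-likelihoods unrounded, and restrict instead the way in which the strategy depends on them. This leads to three results for finite models.
\begin{itemize}
\item An $\eps$-optimal strategy can be computed in time $(1/\eps)^{O(d)}N^{O(1)}$ (Theorem~\ref{th:main}). It is described by polynomials whose degree depends only on $d$ and $\eps$. The result covers online and offline learning, unknown observation transitions, and discount factors given in binary.
\item The same time bound holds for undiscounted parity objectives over an infinite horizon (Corollary~\ref{co:parity}).
\item Under the exponential time hypothesis, the factor $(1/\eps)^{\Omega(d)}$ is necessary already in the online model of \cite{XG} (Theorem~\ref{th:lower}).
\end{itemize}

The reason is as follows. In logarithmic coordinates, Bayes' rule is a translation. Random noise added once to the log-prior therefore persists unchanged, and it convolves the occupation measure of the log-belief with the density of the noise. We choose a density that is concentrated near the origin and is exactly a polynomial on a large ball. Sums and translates of polynomials have no larger degree. So on the relevant region the occupation measure has a polynomial density of fixed degree, however many rounds are played, and convex programming can search for it.

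Unlike the characterization in \cite{XG}, our results concern finite parameter sets and allow an additive error. We make no attempt to optimize the constants in the exponents.

\subsection{Relation to existing works}
MDPs with a hidden, fixed, finitely valued parameter are also called latent \cite{Kwon}, multi-model \cite{Steimle} or multi-environment MDPs \cite{RS}. Exact planning in them is PSPACE-hard \cite{Steimle}. Chen, Daskalakis, Golowich and Rakhlin \cite{CDGR} give a quasi-polynomial planner under a separation assumption on the models, which we do not make. For parity objectives, Chatterjee, Doyen, Raskin and Sankur \cite{CDRS} approximate the worst-case value in doubly exponential space. Bordais and Raskin \cite{BR} approximate both the Bayesian and the worst-case value in exponential space, and in polynomial space if probabilities are written in unary. For binary inputs, Corollary~\ref{co:parity} improves their bound to exponential time, and to time polynomial in $N$ and $1/\eps$ for each fixed $d$. It also gives exponential time for the posterior-deterministic partially observable MDPs (POMDPs) of Fijalkow et al.\ \cite{FGKPV}.

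Several of our tools have a history. Optimization over occupation measures goes back to Manne \cite{Manne}. Polynomial densities, and controllers that are ratios of them, were used for deterministic systems by Prajna, Parrilo and Rantzer \cite{PPR} and by Korda, Henrion and Jones \cite{KHJ}. Avrachenkov, Gamertsfelder and Mourrain \cite{AGM} prove asymptotic convergence of a sum-of-squares hierarchy over unnormalized beliefs for discounted POMDPs, and leave open guarantees for the policies obtained at finite order. Smoothing a control problem by averaging over perturbations is in the spirit of Krylov \cite{Krylov}, and our noise density is Landau's kernel \cite{Landau}. Unlikely models are discarded in \cite{BR,FGKPV}, and the proof of Corollary~\ref{co:parity} follows \cite{BR} in capping the number of informative steps. What is new here is the exact polynomial form of the perturbed occupation measure, and a way to turn any feasible polynomial solution into a strategy with an error that does not grow with the horizon.

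\section{Overview of the learning problem}\label{sec:overview}
\subsection{Problem formulation}
We use a formulation with random stopping, which treats finite and discounted horizons together. An \emph{instance} consists of
\begin{itemize}
\item a prior $\pi$ on $[d]=\{1,\ldots,d\}$, from which the hidden parameter $W$ is drawn once;
\item finite sets $\sX$ of observations, $\sY$ of revealed quantities and $\sA$ of estimates, and an initial observation $x_1$;
\item kernels $P_w(y,x'|x,a)$ and losses $\ell_w(x,a)\in[0,1]$ for $w\in[d]$;
\item stopping probabilities $\kappa(x)\in(0,1]$, whose minimum is denoted by $\kappa_{\min}$.
\end{itemize}
All numbers are rational and written in binary, all tables are listed in full, and $N$ is the total length.

In round $i$ the learner sees $X_i$ and makes an estimate $A_i$. With probability $\kappa(X_i)$ the process stops and the learner pays $\ell_W(X_i,A_i)$. Otherwise the \emph{outcome} $(Y_i,X_{i+1})\sim P_W(\cdot|X_i,A_i)$ is revealed. A strategy $\psi$ may use the whole past and private randomness. Its expected payment is $J(\psi)$, and $J^*=\inf_\psi J(\psi)$. Conditioning on the private randomness shows that deterministic strategies give the same infimum. For an outcome $o=(y,x')$ we write
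\[
p_w(o|x,a)=(1-\kappa(x))P_w(o|x,a).
\]

To recover the $n$-round online problem of \cite{XG} with a loss $\ell$ valued in $[0,1]$, include the round number $i$ in the observation and set
\[
P_w(y,x'|x,a)=P_{Y|X,W}(y|x,w)K(x'|x,a),\qquad
\ell_w(x,a)=\sum_y P_{Y|X,W}(y|x,w)\,\ell(x,y,a),
\]
where $K$ is the observation-transition kernel. With $\kappa=1/(n-i+1)$ in round $i$, the stopping round is uniform on $[n]$, so
\[
J(\psi)=\frac1n\,\E\Big[\sum_{i=1}^n\ell(X_i,Y_i,A_i)\Big].
\]
Letting $K$ depend on $w$ gives unknown transitions. Offline learning is the case where $Y_i$ is omitted from the outcome and $\pi$ is the posterior given the training data. A constant $\kappa=1-\gamma$ gives the normalized $\gamma$-discounted loss. A random initial observation is handled by solving one instance for each of its values.

\subsection{Optimal estimation strategy}
For the $n$-round online problem, \cite[Theorem 6]{XG} states that an optimal estimate is a minimizer in the recursion
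\[
V_i(b,x)=\min_{a}\Big\{\sum_w b_w\ell_w(x,a)+\E\big[V_{i+1}(b',X_{i+1})\,\big|\,b,x,a\big]\Big\},\qquad V_{n+1}=0,
\]
where $b'$ is the Bayes update of the belief $b$. In that case $J^*=V_1(\pi,x_1)/n$. This is the benchmark that we compete with, although we never evaluate the recursion.

\section{Near-optimal learning with polynomial strategies}\label{sec:upper}
Fix $\eps\in(0,1/2]$, and let $\delta\le1/16$ be the largest power of $1/2$ that is at most $\eps/8$. Set
\[
\eta=\delta/d,\qquad r=2\lceil\sqrt d\,\rceil\log_2(1/\delta),\qquad R=7r,\qquad D=\Big(\frac{R}{2\delta}\Big)^2,\qquad B=\{z\in\R^d:|z|\le 6r\}.
\]
Here $|\cdot|$ is the Euclidean norm, and $\log$ without a subscript is the natural logarithm. Both $r$ and $D$ are integers, and $r\ge8\sqrt d$.

\subsection{Convex reformulation}
\subsubsection{Discarding unlikely models}
A \emph{node} is a pair $u=(x,S)$ with $x\in\sX$ and $\emptyset\ne S\subseteq[d]$. The set $S$ lists the models still under consideration. Given $u$ and $a\in\sA$, let $p^+(o)$ and $p^-(o)$ be the maximum and the minimum of $p_w(o|x,a)$ over $w\in S$. We measure how informative the round is by
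\begin{equation}\label{eq:H}
H(u,a)=\sum_oH_o,\qquad H_o=\frac{(p^+(o)-p^-(o))^2}{p^+(o)},
\end{equation}
with $0/0=0$. For a nonnegative vector $q$, let
\[
\keep(q,S)=\Big\{w\in S:\ q(w)>0,\ q(w)\ge\eta\sum_{v\in S}q(v)\Big\}.
\]
Put $S_1=\keep(\pi,[d])$, which is nonempty, and $u_1=(x_1,S_1)$.

Fix a deterministic strategy. A \emph{history} $h$ is a finite sequence of outcomes. It determines the current observation $x_h$ and estimate $a_h$. Let $q_h(w)$ be the probability that $W=w$ and $h$ occurs, so that $q_{ho}(w)=q_h(w)p_w(o|x_h,a_h)$. Assign the set $S_1$ to the empty history, and put
\[
S_{ho}=\keep(q_{ho},S_h),\qquad m_h=\sum_{w\in S_h}q_h(w).
\]
Call $h$ \emph{live} if $S_h\ne\emptyset$, and then write $u_h=(x_h,S_h)$. For such $h$ we have $q_h(w)\ge\eta m_h$ for all $w\in S_h$.

\begin{lemma}\label{lm:prune}
For every deterministic strategy, and also if $\kappa\equiv0$:
\begin{enumerate}
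\item[(a)] with probability at least $1-\delta$, $W\in S_h$ for every history $h$ that occurs;
\item[(b)] $\sum_{h\text{ live}}m_hH(u_h,a_h)\le2/\eta^2$.
\end{enumerate}
\end{lemma}
See Appendix~\ref{ap:prune} for the proof. The bound in (b) will take the place of the horizon in our error estimates.

\subsubsection{Belief updates as translations}
If $q$ is positive on $S\neq\emptyset$, let $g_S(q)$ be its geometric mean over $S$. Define its centered logarithm $\cl_S(q)\in\R^d$ to be $\log(q(w)/g_S(q))$ at $w\in S$ and $0$ elsewhere. Put $\theta_1=\cl_{S_1}(\pi)$ and $g_1=g_{S_1}(\pi)$.

The vector $\cl_S(q)$ is invariant under scaling of $q$, and it is the orthogonal projection of $(\log q(w))_{w\in S}$ onto the vectors with zero sum. Suppose that $b_w\ge\eta$ on $S$ and $\sum_{w\in S}b_w\le1$. Since $\log^2t\le\log^2(1/\delta)+t$ for $t\ge\delta$,
\begin{equation}\label{eq:radius}
|\cl_S(b)|\le\Big(\sum_{w\in S}\log^2(db_w)\Big)^{1/2}\le\sqrt d\,\big(\log(1/\delta)+1\big)\le r-\sqrt d/2 .
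\end{equation}
In particular $|\theta_1|\le r$.

For a node $u=(x,S)$, an estimate $a$ and an outcome $o=(y,x')$, we define a finite set $\sM(u,a,o)$ of \emph{moves}. Moves of different triples are regarded as distinct. The set contains a \emph{null move} $\sigma$, which has $S_\sigma=\emptyset$ and $s_\sigma=0$ and leads to no node. Any other move $\sigma$ is specified by
\begin{itemize}
\item a nonempty set $S_\sigma\subseteq S$ on which the vector $p=(p_w(o|x,a))_w$ is positive;
\item a vector $j\in\mathbb Z^d$ that takes a common value $t$ on $S_\sigma$, with $j=0$ if $S_\sigma=S$.
\end{itemize}
It leads to the node $u'=(x',S_\sigma)$, which we write as $\sigma\to u'$. Its \emph{shift} and \emph{weight} are $s_\sigma=\cl_{S_\sigma}(p)+j$ and $g_\sigma=g_{S_\sigma}(p)e^{-t}$, so that
\begin{equation}\label{eq:factor}
p_w(o|x,a)=g_\sigma e^{s_{\sigma,w}}\qquad\text{for }w\in S_\sigma .
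\end{equation}
The vector $j$ serves to recenter the coordinates when models are discarded. We include in $\sM(u,a,o)$ all such moves with $|s_\sigma|\le2r$ and none with $|s_\sigma|>3r$. The choice in between is arbitrary, so an approximate value of $|s_\sigma|$ suffices to make it.

\subsubsection{Perturbation of the prior}
Define the polynomial
\[
\Phi(z)=c\,\big(1-|z|^2/R^2\big)^{2D},\qquad z\in\R^d,
\]
where $c$ makes its integral over $\{|z|\le R\}$ equal to one. Let $\xi$ be a random vector on that ball with density $\Phi$.

\begin{lemma}\label{lm:kernel}
For every $w$, $\E(1-e^{\xi_w})_+\le\delta$ and $\E e^{\xi_w}\le1+\delta^2$. Moreover,
\[
\beta:=e^R\,\PP[|\xi|>r]\le\delta^6/d^2 .
\]
\end{lemma}
Appendix~\ref{ap:kernel} contains the computation.

\subsubsection{Certificates and their strategies}
We add to the estimates a symbol $\bot$, which stands for resigning. A learner that resigns makes one fixed estimate from then on.

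\begin{definition}
A \emph{certificate} $f$ consists of a polynomial $f_{u,a}$ on $\R^d$ for each node $u$ and each $a\in\sA\cup\{\bot\}$, and a polynomial $f_\sigma$ for each move $\sigma$. Each is a sum of squares and has degree at most $4D$. For all $z\in B$ they satisfy
\begin{align}
F_u(z):=\sum_{a\in\sA\cup\{\bot\}}f_{u,a}(z)&\ \ge\ \I\{u=u_1\}\,g_1\Phi(z-\theta_1)+\sum_{\sigma\to u}g_\sigma f_\sigma(z-s_\sigma)&&\text{for all }u,\label{eq:C1}\\
\sum_{\sigma\in\sM(u,a,o)}f_\sigma(z)&\ \ge\ f_{u,a}(z)&&\text{for all }u,o\text{ and }a\in\sA.\label{eq:C2}
\end{align}
\end{definition}

\begin{definition}\label{df:strategy}
The strategy $\psi_f$ draws $\xi$ once and starts from $(U_1,Z_1)=(u_1,\theta_1+\xi)$. In round $i$, with $(U_i,Z_i)=(u,z)$, it acts as follows.
\begin{enumerate}
\item If $z\notin B$, it resigns.
\item It draws $a\in\sA\cup\{\bot\}$ with probability proportional to $f_{u,a}(z)$. It resigns if $a=\bot$, and makes the estimate $a$ otherwise.
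\item On seeing an outcome $o$, it draws $\sigma\in\sM(u,a,o)$ with probability proportional to $f_\sigma(z)$. It resigns if $\sigma$ is null. Otherwise $U_{i+1}$ is the node to which $\sigma$ leads, and $Z_{i+1}=z+s_\sigma$.
\end{enumerate}
If all weights in a draw vanish, it selects $\bot$ or the null move.
\end{definition}

\subsubsection{Equivalent expression of the minimum loss}
For a polynomial $\phi$, put
\[
I_w(\phi)=\int_Be^{z_w}\phi(z)\,{\rm d}z,\qquad I'_w(\phi)=\int_{2r<|z|\le6r}e^{z_w}\phi(z)\,{\rm d}z .
\]
The \emph{cost} of a certificate is the linear functional $C(f)=C_0(f)+76\,C_1(f)$, where
\begin{align*}
C_0(f)&=\sum_{u=(x,S)}\sum_{w\in S}\Big[I_w(f_{u,\bot})+\sum_{a\in\sA}\Big(\kappa(x)\ell_w(x,a)I_w(f_{u,a})+\sum_o p_w(o|x,a)\!\!\sum_{\substack{\sigma\in\sM(u,a,o)\\ w\notin S_\sigma}}\!\!I_w(f_\sigma)\Big)\Big],\\
C_1(f)&=\sum_{u=(x,S)}\sum_{w\in S}\sum_{a\in\sA}\Big[H(u,a)I'_w(f_{u,a})+\sum_o p_w(o|x,a)\!\!\sum_{\substack{\sigma\in\sM(u,a,o)\\ S_\sigma\ne S}}\!\!I'_w(f_\sigma)\Big].
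\end{align*}
The term $C_0$ accounts for resigning, for the payment, and for discarding the true model. The term $C_1$ accounts for the risk of leaving $B$. It charges a round only for the information received and for changes of $S$.

The next two theorems show that the minimum cost equals $J^*$ up to $4\delta$.

\begin{theorem}\label{th:sound}
Every certificate satisfies $J(\psi_f)\le C(f)+3\delta$.
\end{theorem}

A sum of squares of degree at most $4D$ can be written as $v(z)^\top\Gamma v(z)$, where $v(z)$ lists the monomials of degree at most $2D$ and the \emph{Gram matrix} $\Gamma$ is positive semidefinite.

\begin{theorem}\label{th:complete}
There is a certificate $f$ with $C(f)\le J^*+4\delta$ for which \eqref{eq:C1} and \eqref{eq:C2} are identities of polynomials, and whose polynomials have Gram matrices of trace at most $\Lambda=8^D3^r/\kappa_{\min}$.
\end{theorem}
We prove them in Appendices~\ref{ap:sound} and~\ref{ap:complete}.

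\subsection{Solution via convex programming}
\subsubsection{Near-optimal learned estimation strategy}
Minimizing the cost over the Gram matrices gives the main result.

\begin{theorem}\label{th:main}
Given an instance and $\eps\in(0,1/2]$, a deterministic algorithm using
\[
(1/\eps)^{O(d)}\,N^{O(1)}
\]
bit operations computes a number $\widehat J$ and a certificate $f$ with rational coefficients such that
\[
|\widehat J-J^*|\le\eps\qquad\text{and}\qquad J(\psi_f)\le J^*+\eps .
\]
The polynomials have degree $O(d\eps^{-2}\log^2(1/\eps))$. Given $Z_1$ and the shifts, each round of $\psi_f$ takes $(1/\eps)^{O(d)}|\sA|$ real arithmetic operations and two random draws. All implied constants are absolute.
\end{theorem}
The algorithm is described and analyzed in Appendix~\ref{ap:main}. For the $n$-round problems of \cite{XG}, it attains the optimal inference loss up to $\eps n$, and the power of $n$ in its running time does not depend on $d$. For fixed $\eps$, the time is polynomial even with $d=O(\log N)$ models. For discounted problems, the dependence on $\gamma$ is polynomial in its bit length.

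\subsubsection{Undiscounted objectives}
A \emph{multi-environment MDP} consists of kernels $P_w(x'|x,a)$, $w\in[d]$, and an initial state. It never stops. A \emph{parity objective} $\Omega$ assigns an integer to each state, and asks that the largest integer seen infinitely often be even. The Bayesian value is $\val(\pi)=\sup_\psi\sum_w\pi_w\PP_w^\psi[\Omega]$, and the worst-case value is $\sup_\psi\min_w\PP_w^\psi[\Omega]$. A POMDP is \emph{posterior-deterministic} if its next hidden state is a function of the current hidden state, the action and the observation.

\begin{corollary}\label{co:parity}
The Bayesian and worst-case parity values of a multi-environment MDP of binary length $N$ can be approximated within $\eps$ in time $(1/\eps)^{O(d)}N^{O(1)}$. The maximal probability of reaching a target in a posterior-deterministic POMDP with $k$ hidden states can be approximated within $\eps$ in time $(k/\eps)^{O(k)}N^{O(1)}$.
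\end{corollary}
Appendix~\ref{ap:parity} reduces these problems to Theorem~\ref{th:main}. The reduction uses an exponentially small stopping probability, which is affordable because the degree does not depend on the horizon.

\section{Optimality of the running time}\label{sec:lower}
We use two standard hypotheses about 3-CNF formulas with $q$ clauses. By the sparsification lemma \cite{IPZ}, the exponential time hypothesis (ETH) says that for some $c_0>0$, satisfiability cannot be decided in time $O(2^{c_0q})$. Gap-ETH \cite{Dinur,MR} says that for some $c_0,c_1>0$, time $O(2^{c_0q})$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates at least $c_1q$ clauses.

\begin{theorem}\label{th:lower}
Consider approximating $J^*$ within $\eps$ in the $n$-round online problem of \cite{XG}, with binary estimates, a loss valued in $\{0,1\}$, and known deterministic observation transitions.
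\begin{enumerate}
\item[(a)] Under ETH there is $\alpha>0$ such that, for every fixed $d\ge4$, no algorithm runs in time $(1/\eps)^{\alpha d}N^{O(1)}$.
\item[(b)] Under Gap-ETH there are $\alpha,\eps_0>0$ such that, for $\eps=\eps_0$, no algorithm runs in time $2^{\alpha d}N^{O(1)}$.
\end{enumerate}
\end{theorem}
The reductions are in Appendix~\ref{ap:lower}. They hide a randomly chosen constraint from the learner, a device due to Papadimitriou and Tsitsiklis \cite{PT}.

\appendix

\section{Proof of Lemma~\ref{lm:prune}}\label{ap:prune}
(a) Fix $w$. The histories at which $w$ is first absent from $S_h$ are mutually exclusive. At each of them, $q_h(w)\le\eta\sum_vq_h(v)=\eta\,\PP[h\text{ occurs}]$. So the probability that $W=w$ and $w$ is ever absent is at most $\eta$. Summing over $w$ gives $\delta$.

(b) Consider an observer who sees the result of each round and, as a separate step at each history $h$, is told whether $W\in S_h$. The observer's posterior is a martingale in the probability simplex. Its increments are orthogonal, so their expected squared norms sum to at most $1$.

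With probability $m_h$, the observer reaches the live history $h$ and learns that $W\in S_h$. The posterior is then $b_w=q_h(w)/m_h\ge\eta$ on $S_h$, and zero elsewhere. Abbreviate $p_w(o)=p_w(o|x_h,a_h)$ and put $\bar p(o)=\sum_wb_wp_w(o)\le p^+(o)$. The conditional expected squared norm of the next increment is at least
\[
\sum_{o:\,\bar p(o)>0}\bar p(o)\sum_{w\in S_h}\Big(\frac{b_wp_w(o)}{\bar p(o)}-b_w\Big)^2
\ge\eta^2\sum_{o:\,p^+(o)>0}\ \sum_{w\in S_h}\frac{(p_w(o)-\bar p(o))^2}{p^+(o)}
\ge\frac{\eta^2}2H(u_h,a_h).
\]
The last step uses $(p^+-\bar p)^2+(p^--\bar p)^2\ge(p^+-p^-)^2/2$. Multiply by $m_h$ and sum over $h$. \qed

\section{Proof of Lemma~\ref{lm:kernel}}\label{ap:kernel}
In polar coordinates, $|\xi|^2/R^2$ has the ${\rm Beta}(d/2,2D+1)$ law. Let $\zeta$ be a standard Gaussian vector in $\R^d$. As $4D=R^2/\delta^2$, for every integer $k\ge1$,
\[
\E|\xi|^{2k}=R^{2k}\prod_{i=0}^{k-1}\frac{d+2i}{4D+d+2+2i}\le\delta^{2k}\prod_{i=0}^{k-1}(d+2i)=\E|\delta\zeta|^{2k}.
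\]
Both vectors are rotation invariant. Hence $\E\xi_w^{2k}\le\E(\delta\zeta_w)^{2k}$, and the odd moments vanish. This gives $\E e^{\xi_w}\le e^{\delta^2/2}\le1+\delta^2$ and $\E(1-e^{\xi_w})_+\le\E|\xi_w|\le\delta$.

Markov's inequality with $k=r^2\ge d$ gives
\[
\PP[|\xi|>r]\le(3\delta^2)^{r^2}\le e^{-2r^2}\le e^{-16r},
\]
so $\beta\le e^{-9r}$. Finally, $e^r\ge\delta^{-2\sqrt d}\ge\delta^{-2}e^{2(\sqrt d-1)}\ge d/\delta^2$. \qed

\section{Proof of Theorem~\ref{th:sound}}\label{ap:sound}
\paragraph{Change of measure.}
Let $\PP$ be the law of a run of $\psi_f$, and let $L\in[0,1]$ be the payment. Define the finite measure
\[
{\rm d}\QQ=\I\{W\in S_1\}\,e^{\xi_W}\,{\rm d}\PP .
\]
Its density depends only on $(W,\xi)$, so the evolution given $(W,\xi)$ is the same under both measures. We have $\PP[W\notin S_1]\le\delta$ and $L\le Le^{\xi_W}+(1-e^{\xi_W})_+$. By Lemma~\ref{lm:kernel},
\begin{equation}\label{eq:tilt}
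J(\psi_f)\le2\delta+\int L\,{\rm d}\QQ .
\end{equation}

\paragraph{Domination of the occupation measure.}
Call round $i$ \emph{active} if the run has neither stopped nor resigned before it, $W$ belongs to the set of the node $U_i$, and $Z_i\in B$. The active rounds form an initial segment. For $u=(x,S)$ and $w\in S$, define a measure on $B$ by
\[
\nu^k_{u,w}({\rm d}z)=\sum_{i\le k}\QQ[W=w,\ \text{round $i$ is active},\ U_i=u,\ Z_i\in{\rm d}z].
\]
We claim that $\nu^k_{u,w}({\rm d}z)\le e^{z_w}F_u(z)\,{\rm d}z$ for all $k$, $u$ and $w$. This is trivial for $k=0$.

Assume it for $k$. Restrict the sum defining $\nu^k_{u,w}$ to the rounds in which $a\in\sA\cup\{\bot\}$ is drawn, or to those in which $\sigma\in\sM(u,a,o)$ is drawn. By Definition~\ref{df:strategy} and \eqref{eq:C2}, the resulting measures have densities on $B$ at most
\begin{equation}\label{eq:dom}
e^{z_w}f_{u,a}(z)\qquad\text{and}\qquad p_w(o|x,a)\,e^{z_w}f_\sigma(z),
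\end{equation}
respectively. Draws in which all weights vanish have measure zero, because the dominating density before the draw vanishes there.

If $w\in S_\sigma$, translate the second measure by $s_\sigma$. By \eqref{eq:factor}, its density becomes at most
\[
p_w(o|x,a)\,e^{z_w-s_{\sigma,w}}f_\sigma(z-s_\sigma)\,\I\{z-s_\sigma\in B\}\le e^{z_w}g_\sigma f_\sigma(z-s_\sigma),
\]
where we used that $f_\sigma\ge0$ on all of $\R^d$. Since $|z-\theta_1|\le R$ on $B$, the first round contributes at $u_1$ the density
\[
\pi_we^{z_w-\theta_{1,w}}\Phi(z-\theta_1)=e^{z_w}g_1\Phi(z-\theta_1).
\]
Every later active round is entered by a move from an active round. Summing these contributions and applying \eqref{eq:C1} proves the claim for $k+1$. By monotone convergence, \eqref{eq:dom} also holds for the sums over all rounds.

The run stops almost surely. So $\QQ$-almost every run does one of four things: it stops in an active round after drawing some $a\in\sA$; it draws $\bot$ in an active round; it draws a move with $W\notin S_\sigma$ in an active round; or it \emph{exits}, meaning that $Z_1\notin B$ or that a move from an active round leads outside $B$. Bound $L$ by $1$ in the last three cases. Then \eqref{eq:dom} gives
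\begin{equation}\label{eq:C0}
\int L\,{\rm d}\QQ\le C_0(f)+\QQ[\text{exit}].
\end{equation}

\paragraph{The measure of exiting runs.}
Let $\chi(z)=(|z|-5r)_+^2/r^2$. This is $r^{-2}$ times the squared distance to a ball, so its gradient is $2/r^2$-Lipschitz and
\begin{equation}\label{eq:taylor}
\chi(z+s)-\chi(z)\le\langle\nabla\chi(z),s\rangle+|s|^2/r^2 .
\end{equation}
Also $|\nabla\chi|\le2/r$ on $B$, $\chi>1$ outside $B$, and $\chi(z)\le16$ for $|z|\le9r$. Let $\Delta_i$ be the shift of the move drawn in round $i$, or $0$ if no move is drawn. Telescoping gives
\begin{equation}\label{eq:tele}
\I\{\text{exit}\}\le\chi(Z_1)+\sum_{i\text{ active}}\big(\chi(Z_i+\Delta_i)-\chi(Z_i)\big).
\end{equation}
The terms are bounded and the number of rounds is integrable, so we may integrate term by term. We have $\chi(Z_1)\le9\cdot\I\{|\xi|>r\}$, so the first term integrates to at most $9\beta\le\delta$.

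Condition on $W=w$, on the past, and on an active round with $U_i=u=(x,S)$ and $Z_i=z$ in which $a$ is drawn. If $a=\bot$ or $|z|\le2r$, the increment in \eqref{eq:tele} is zero, since $|\Delta_i|\le3r$. In the remaining case we show that its conditional mean is at most
\begin{equation}\label{eq:drift}
76\,\big(H(u,a)+\omega\big),
\end{equation}
where $\omega$ is the conditional probability of drawing a move with $S_\sigma\ne S$.

Abbreviate $p_v(o)=p_v(o|x,a)$ and $H=H(u,a)$. Call $o$ \emph{small} if $p^-(o)\ge p^+(o)/2>0$, and \emph{large} otherwise. By \eqref{eq:H}, a large outcome has $p^+(o)\le4H_o$. For a small outcome and $v\in S$, put $t_v(o)=\log(p_v(o)/p_w(o))$. Then
\[
|t_v(o)|\le\frac{2(p^+(o)-p^-(o))}{p^+(o)}\le1,\qquad p_w(o)\,t_v(o)^2\le4H_o .
\]
Use $|e^t-1-t|\le t^2$ for $|t|\le1$, together with $\sum_op_v(o)=\sum_op_w(o)$, to get
\[
\Big|\sum_{o\text{ small}}p_w(o)t_v(o)\Big|\le\Big|\sum_{o\text{ large}}\big(p_v(o)-p_w(o)\big)\Big|+\sum_{o\text{ small}}p_w(o)t_v(o)^2\le4H .
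\]
Define a random vector $\hat s$ to be $\cl_S(p(o))$ if a small outcome $o$ occurs, and $0$ if the outcome is large or the run stops. Since $\cl_S(p(o))$ is a fixed orthogonal projection of $(t_v(o))_{v\in S}$, its conditional moments satisfy
\[
|\E\hat s|\le4\sqrt d\,H,\qquad\E|\hat s|^2\le4dH .
\]
By \eqref{eq:taylor} and $r\ge\sqrt d$, we get $\E\chi(z+\hat s)-\chi(z)\le12H$. Next, $\Delta_i=\hat s$ unless the outcome is large or $S_\sigma\ne S$, because $j=0$ when $S_\sigma=S$. This exceptional event has probability at most $4H+\omega$. On it, $\chi(z+\Delta_i)-\chi(z+\hat s)\le16$. The conditional mean is therefore at most $12H+16(4H+\omega)$, which proves \eqref{eq:drift}.

Integrating \eqref{eq:drift} over $2r<|z|\le6r$ with the bounds \eqref{eq:dom} yields $\QQ[\text{exit}]\le\delta+76\,C_1(f)$. Combine this with \eqref{eq:tilt} and \eqref{eq:C0}. \qed

\section{Proof of Theorem~\ref{th:complete}}\label{ap:complete}
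Take a deterministic strategy $\psi$ with $J(\psi)\le J^*+\delta$, and use the notation of Lemma~\ref{lm:prune}.

\paragraph{Coordinates of a history.}
We assign to each live history a vector $\theta_h$ such that
\begin{equation}\label{eq:inv}
\theta_h-\cl_{S_h}(q_h)\ \text{ is constant on $S_h$ and lies in }[-\tfrac12,\tfrac12]^d .
\end{equation}
By \eqref{eq:radius}, this implies $|\theta_h|\le r$. The empty history receives $\theta_1$.

Given a live $h$ and an outcome $o$, we choose a move $\sigma(h,o)\in\sM(u_h,a_h,o)$. If $S_{ho}=\emptyset$, it is the null move. Otherwise put $S'=S_{ho}$. The vector $p=(p_w(o|x_h,a_h))_w$ is positive on $S'$, and
\[
v:=\theta_h+\cl_{S'}(p)-\cl_{S'}(q_{ho})=\theta_h-\cl_{S'}(q_h)
\]
is constant on $S'$. Take $j=0$ if $S'=S_h$, and $j_w=-\lfloor v_w+1/2\rfloor$ for all $w\in[d]$ otherwise. Let $\sigma=\sigma(h,o)$ be specified by $(S',j)$, and set $\theta_{ho}=\theta_h+s_\sigma$. Then \eqref{eq:inv} holds for $ho$. In particular $|s_\sigma|\le2r$, so $\sigma$ belongs to $\sM(u_h,a_h,o)$.

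By \eqref{eq:inv}, there is $G_h>0$ with $q_h(w)=G_he^{\theta_{h,w}}$ for all $w\in S_h$. It equals $g_1$ at the empty history, and \eqref{eq:factor} gives $G_{ho}=g_{\sigma(h,o)}G_h$ when $ho$ is live.

\paragraph{The certificate.}
Put $\Phi_h(z)=G_h\Phi(z-\theta_h)$. With sums over live histories, define
\[
f_{u,\bot}=0,\qquad f_{u,a}=\sum_{h:\,(u_h,a_h)=(u,a)}\Phi_h,\qquad f_\sigma=\sum_{h:\,\sigma(h,o)=\sigma}\Phi_h\quad\text{for }\sigma\in\sM(u,a,o).
\]
We first check convergence. For $|\theta|\le r$, the absolute values of the coefficients of $1-|z-\theta|^2/R^2$ sum to at most $2$. The ball of radius $R/2$ has volume at least one, so $c\le(4/3)^{2D}$. Hence $\Phi(z-\theta)$ has a rank-one Gram matrix of trace at most $c\,4^D\le8^D$. Moreover $\sum_hG_h\le e^r\sum_hm_h\le e^r/\kappa_{\min}$, because $\sum_hm_h$ is at most the expected number of rounds. So each series of Gram matrices converges to a positive semidefinite matrix of trace at most $\Lambda$.

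Each pair $(h,o)$ selects exactly one move, so \eqref{eq:C2} is an identity. Each nonempty live history is uniquely of the form $ho$ with $h$ live, and $\Phi_{ho}(z)=g_\sigma\Phi_h(z-s_\sigma)$ for $\sigma=\sigma(h,o)$. So \eqref{eq:C1} is an identity too.

\paragraph{The cost.}
Since $B-\theta_h\subseteq\{|z|\le R\}$, Lemma~\ref{lm:kernel} gives, for $w\in S_h$,
\[
I_w(\Phi_h)\le q_h(w)\,\E e^{\xi_w}\le(1+\delta^2)q_h(w),\qquad
I'_w(\Phi_h)\le q_h(w)\,\E\big[e^{\xi_w}\I\{|\xi|>r\}\big]\le\beta q_h(w).
\]
By Lemma~\ref{lm:prune}(a),
\begin{align*}
C_0(f)&\le(1+\delta^2)\sum_h\Big[\sum_{w\in S_h}q_h(w)\kappa(x_h)\ell_w(x_h,a_h)+\sum_o\sum_{w\in S_h\setminus S_{ho}}q_{ho}(w)\Big]\\
&\le(1+\delta^2)(J(\psi)+\delta)\le J^*+3\delta .
\end{align*}
The set $S_h$ changes at most $d$ times along a run. With Lemma~\ref{lm:prune}(b), this gives
\[
C_1(f)\le\beta\sum_h\Big[m_hH(u_h,a_h)+\sum_{o:\,S_{ho}\ne S_h}\ \sum_{w\in S_h}q_{ho}(w)\Big]\le\beta\Big(\frac{2d^2}{\delta^2}+d\Big)\le3\delta^4 .
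\]
As $228\,\delta^4\le\delta$, we conclude that $C(f)\le J^*+4\delta$. \qed

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
Call a quantity \emph{moderate} if it is at most $(1/\eps)^{O(d)}N^{O(1)}$.

\paragraph{Size of the program.}
The degree is $4D=O(d\delta^{-2}\log^2(1/\delta))$. Each polynomial therefore has at most
\[
\binom{4D+d}{d}\le\big(e(1+4D/d)\big)^d=(1/\eps)^{O(d)}
\]
coefficients. In a move, $j$ is orthogonal to $\cl_{S_\sigma}(p)$, so $|j|\le3r$. The number of such integer vectors is at most the volume of a ball of radius $3r+\sqrt d$, which is $(O(r/\sqrt d))^d=(1/\eps)^{O(d)}$. They can be listed coordinate by coordinate. Thus each set $\sM(u,a,o)$ has $(1/\eps)^{O(d)}$ elements, which also gives the stated cost per round. There are at most $2^d|\sX|$ nodes, so the total number of Gram matrix entries is moderate. So is $\log\Lambda$.

\paragraph{Removing the constraints.}
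Let $\mathcal K$ be the set of all families of positive semidefinite Gram matrices, each of trace at most $\Lambda$. A point of $\mathcal K$ gives a family $f$ of sums of squares, which may violate \eqref{eq:C1} and \eqref{eq:C2}. Let $\phi_u$ and $\phi_{u,a,o}$ be the right side minus the left side of these constraints. For a polynomial $\phi=\sum_\alpha\phi_\alpha z^\alpha$, put
\[
\|\phi\|=\sum_\alpha|\phi_\alpha|(6r)^{\alpha_1+\cdots+\alpha_d}\ \ge\ \sup_B|\phi| .
\]
Add the constant $\|\phi_u\|$ to $f_{u,\bot}$, and add $\|\phi_{u,a,o}\|$ to the polynomial of the null move in $\sM(u,a,o)$. Each of these polynomials occurs in just one constraint, and on its left side. The resulting family $f^+$ is therefore a certificate, and it remains one if the constants are rounded up.

The cost $C(f^+)$ equals $C(f)$ plus a nonnegative combination of the norms $\|\phi_u\|$ and $\|\phi_{u,a,o}\|$. It is thus a convex function of the Gram matrices, defined for all symmetric matrices. By Theorem~\ref{th:complete}, its minimum over $\mathcal K$ is at most $J^*+4\delta$.

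\paragraph{Optimization.}
The data defining this function are built from the rational input, logarithms and exponentials, the constant $c$, and integrals of $z^\alpha e^{z_w}$ over centered balls. The last two reduce, through the Taylor series of $e^{z_w}$, to the closed-form integrals of monomials over balls. All these data are at most $2^k$ in absolute value for a moderate $k$, and can be computed to $t$ bits in moderate time multiplied by $t^{O(1)}$. In particular, the logarithm of the Lipschitz constant of $C(f^+)$ is moderate. Membership of a rational point in $\mathcal K$ can be tested exactly in polynomial time. The body $\mathcal K$ contains an explicit ball around a multiple of the identity and lies in another, and the logarithms of both radii are moderate in absolute value.

For a convex body with a membership test and known inner and outer balls, the ellipsoid method weakly minimizes a convex function given by an approximate evaluation oracle. Its time is polynomial in the dimension, the encoding length of the balls, and the number of bits of accuracy \cite[Theorem 4.3.13]{GLS}. The point it returns may lie slightly outside the body. Moving it slightly toward the center of the inner ball puts it inside, at a cost controlled by the Lipschitz constant.

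In moderate time we thus find a rational point of $\mathcal K$ whose value is within $\delta/2$ of the minimum. We round the added constants up to rationals at a further cost of at most $\delta/2$. This gives a rational certificate $f$ with $C(f)\le J^*+5\delta$. By Theorem~\ref{th:sound},
\[
J^*\le J(\psi_f)\le C(f)+3\delta\le J^*+8\delta\le J^*+\eps .
\]
Any $\widehat J$ within $\delta$ of $C(f)$ satisfies $|\widehat J-J^*|\le6\delta\le\eps$. \qed

\section{Proof of Corollary~\ref{co:parity}}\label{ap:parity}
We use two facts about finite MDPs with parity objectives \cite{CJH}: they have optimal deterministic memoryless strategies, and their values are computable in polynomial time.

\paragraph{The reduction.}
Call $(x,a)$ \emph{$S$-neutral} if $P_w(\cdot|x,a)$ is the same for all $w\in S$. Call $x$ \emph{$S$-winning} if some strategy that uses only $S$-neutral pairs achieves $\Omega$ almost surely from $x$ under these common kernels. For each nonempty $S$, this can be decided in polynomial time.

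Add two absorbing states, \emph{win} and \emph{lose}, and an action ``claim $S$'' for each nonempty $S$. At an original state $x$, this action leads to \emph{win} if $x$ is $S$-winning and $W\in S$, and to \emph{lose} otherwise. The loss is $0$ at \emph{win} and $1$ elsewhere. The stopping probability is the constant $\kappa$ defined by
\[
\lambda=2^{-N},\qquad M=\Big\lceil\frac{2}{\delta\eta^2\lambda^2}\Big\rceil,\qquad T=(M+1)|\sX|\lambda^{-|\sX|},\qquad\kappa=\frac{\delta}{T+1}.
\]
This instance has length at most $2^d(N+\log(1/\delta))^{O(1)}$. We show that
\begin{equation}\label{eq:parity}
\val(\pi)-3\delta\le1-J^*\le\val(\pi).
\end{equation}
Theorem~\ref{th:main} with accuracy $\eps/2$ then gives the Bayesian value.

For the upper bound, follow any strategy for the new instance until it claims some $S$, and then switch to the almost surely winning strategy for $S$ if there is one. Since $\Omega$ does not depend on finite prefixes, this achieves $\Omega$ with probability at least that of reaching \emph{win}.

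\paragraph{The lower bound in \eqref{eq:parity}.}
Run a deterministic strategy in the original process, and track $S_h$ as in Lemma~\ref{lm:prune} with $\kappa\equiv0$. Call a step \emph{informative} if $(x_h,a_h)$ is not $S_h$-neutral. The transition probabilities have a common denominator at most $2^N$. So every positive one is at least $\lambda$, and every informative step has $H\ge\lambda^2$. Send the run to a losing sink when $W$ is discarded or when an $(M+1)$th informative step is taken. By Lemma~\ref{lm:prune} and Markov's inequality, this happens with probability at most $2\delta$.

A neutral step changes neither $S_h$ nor the vector $(q_h(w)/m_h)_{w\in S_h}$. Both are therefore determined by the list of informative transitions made so far. Unless the cap is exceeded, the probability of continuing from $h$ to $ho$ outside the sink is $m_{ho}/m_h$, which depends only on this list, $x_h$, $a_h$ and $o$. The modified process is thus a finite MDP whose states are the sink and the pairs of an observation and a list of length at most $M$. Its parity value is at least $\val(\pi)-2\delta$.

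Fix an optimal deterministic memoryless strategy in this MDP. In the resulting Markov chain, a recurrent class other than the sink has a fixed list, hence a fixed set $S$, and uses only $S$-neutral pairs. It satisfies $\Omega$ with probability $0$ or $1$, and in the second case its observations are $S$-winning. From any state, with probability at least $\lambda^{|\sX|}$, the chain enters a recurrent class or takes an informative step within $|\sX|$ steps. So the expected time to enter a recurrent class is at most $T$.

In the new instance, follow this strategy and claim $S$ on entering a winning recurrent class. The list is computable from the observed history, and on runs that avoid the sink we have $W\in S$. The probability of such a run being stopped before it reaches \emph{win} is at most $\kappa(T+1)=\delta$. This proves \eqref{eq:parity}.

\paragraph{The worst-case value.}
By \cite[Theorem 7]{BR}, the worst-case value equals $\inf_\pi\val(\pi)$. The function $\val$ is $1$-Lipschitz in the $\ell_1$ norm, being a supremum of linear functions with coefficients in $[0,1]$. The priors with denominator $\lceil2d/\eps\rceil$ form an $\eps/2$-net of size $\binom{\lceil2d/\eps\rceil+d-1}{d-1}=(1/\eps)^{O(d)}$. Approximate $\val$ within $\eps/2$ at each of them and take the minimum.

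\paragraph{Posterior-deterministic POMDPs.}
By \cite[Lemma 2.2]{FGKPV}, we may assume that the target is a single absorbing state identified by its own observation. Let $W$ be the initial hidden state. The past actions and observations determine a map $\varphi$ that sends each initial hidden state to the corresponding current one, with successors under impossible observations fixed arbitrarily. Take $\varphi$ and the last observation as the visible state. In environment $w$, the next observation is drawn as from the hidden state $\varphi(w)$, and $\varphi$ is updated deterministically. This is a multi-environment MDP with $O(k)$ environments and length $k^{O(k)}N^{O(1)}$, and it has the same strategies as the POMDP. The target is reached exactly when its observation occurs infinitely often, which is a parity objective. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}
\paragraph{A family of instances.}
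Let numbers $\rho_i(j,v)\in[0,1]$ be given for $i\in[k]$, $j\in[m]$ and $v\in\{0,1\}$. The parameter $W=(i,b)$ is uniform on $[k]\times\{0,1\}$, and there are $n=2m+4$ rounds.

The first observation is \emph{start}. For $j\le m$, the estimate $v_j$ in round $j$ leads to the observation $(j,v_j)$. There the quantity $Y$ is an erasure symbol with probability $\rho_i(j,v_j)$, and equals $b$ otherwise. Round $m+2$ has the observation \emph{guess}, and its estimate $\hat b$ leads to the absorbing observation $(\mathit{end},\hat b)$. At \emph{start} and \emph{guess}, $Y$ is an erasure. At $(\mathit{end},\hat b)$, we have $Y=b$ and the loss is $\I\{Y\ne\hat b\}$. All other losses are zero. Hence $J=\frac12\PP[\hat b\ne b]$.

While it sees only erasures, a deterministic strategy follows a fixed vector $v\in\{0,1\}^m$. If everything before the guess is erased, it errs with probability $1/2$. Otherwise it can guess correctly. Therefore
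\begin{equation}\label{eq:gadget}
J^*=\frac14\min_{v\in\{0,1\}^m}\frac1k\sum_{i=1}^k\prod_{j=1}^m\rho_i(j,v_j).
\end{equation}

\paragraph{Part (a).}
Take a 3-CNF formula with $q$ clauses, and give each clause two new binary variables. Define its \emph{residual} as the number of its true literals, plus its two new variables, minus $3$. There are $m\le5q$ variables in all. Each residual lies in $[-3,2]$, and the formula is satisfiable exactly when all residuals can be made zero.

Let $G=\lfloor d/4\rfloor\ge d/7$ and $L=\lceil q/G\rceil$. Split the clauses into $G$ groups of at most $L$ clauses. Let $E_g(v)$ be the sum of the residuals in group $g$ with weights $1,4,4^2,\ldots$. This integer is zero only if every residual in the group is zero, because the first nonzero residual is not divisible by $4$. Attaching the constant terms to the first variable, we can write $E_g(v)=\sum_jE_g(j,v_j)$ with $|E_g(j,v_j)|\le4^L$.

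Take $k=2G$, with indices $(g,\pm)$, and put
\[
\rho_{(g,\pm)}(j,v)=\exp\Big(-\frac{1\pm4^{-L}E_g(j,v)}{m}\Big).
\]
This uses $4G\le d$ parameter values, and any others receive prior zero. By \eqref{eq:gadget},
\[
J^*=\frac1{4e}\min_v\frac1G\sum_{g=1}^G\cosh\Big(\frac{E_g(v)}{m4^L}\Big).
\]
So $J^*=1/(4e)$ if the formula is satisfiable. Otherwise $J^*\ge1/(4e)+\tau$, where $\tau=1/(8eGm^216^L)$. Rounding each $\rho$ to a rational in $[0,1]$ within $\tau/(4m)$ changes $J^*$ by at most $\tau/16$, and gives $N=q^{O(1)}$.

An approximation within $\eps=1/(100\,Gm^216^L)\le\tau/4$ now decides satisfiability. For fixed $d$, the assumed running time is
\[
(1/\eps)^{\alpha d}N^{O(1)}\le2^{4\alpha dq/G}q^{O(1)}\le2^{28\alpha q}q^{O(1)},
\]
which contradicts ETH if $\alpha<c_0/28$.

\paragraph{Part (b).}
Let $i$ range over the $q$ clauses and $j$ over the variables, so that $d=2q$. Put $\rho_i(j,v)=0$ if setting variable $j$ to $v$ satisfies clause $i$, and $\rho_i(j,v)=1$ otherwise. By \eqref{eq:gadget}, $4J^*$ is the minimum fraction of violated clauses. Taking $\eps_0=c_1/10$ and $\alpha<c_0/2$ contradicts Gap-ETH. \qed

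\end{document}
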